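# Limits of Model Preserving Compression for Networks with a Gaussian Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning by interpolative decomposition (ID) aims to preserve a network's individual predictions, yet it selects neurons without consulting the output weights and does not require retraining. We ask how much a method that does both can gain. We compress the last hidden layer of an arbitrary network on an arbitrary data set, and average over a Gaussian output layer with a fixed number of classes. Suppose that some method, whose outputs lie in a class of VC dimension $p$, changes at most a fraction $\delta$ of the predictions. We prove that, for $\epsilon\le\delta$, an ID keeping $O(p\delta^2/\epsilon^3)$ neurons comes within $\epsilon$ of that method, and so does a projection of rank $O(p/\epsilon)$. Neither depends on the output weights. Two-class ReLU examples show that both bounds are optimal up to constant factors when $p$ is large and $\delta$ is small. They also show that the usual way of computing the ID can be improved. To bring the fraction of changed predictions below $3\delta$, column-pivoted QR may need $\Omega(p/\delta^2)$ neurons, while our algorithm needs $O(p/\delta)$.

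## 1 Introduction

Pruning methods are usually judged by the accuracy of the smaller network. Chee, Renz, Damle and De Sa [1] propose a stricter test, *model correlation*: the fraction of inputs on which the compressed and original networks predict the same class. Their method keeps some of a layer's neurons and writes the others as linear combinations of them, which is an interpolative decomposition (ID) of the activations. On a VGG-16 model reduced to half its FLOPs they report 97.3% agreement, against 93.2% for magnitude pruning. Their theorem, however, bounds the squared loss in terms of the accuracy of the ID. It does not say whether another method could change fewer predictions.

There are three reasons to expect room for improvement: (1) the ID is chosen without reference to the output weights; (2) it reuses existing neurons, whereas fine tuning may produce any small network; and (3) it is computed by a pivoting rule that compares squared residuals, whereas model correlation counts changed decisions.

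We measure the cost of these choices for the last hidden layer. The layer and the data are arbitrary, and the output weights are independent Gaussians (Section 3). The competing method sees those weights, has unlimited computation, and returns the best classifier in a class $\mathcal F$ of VC dimension $p$. Write $\mathcal R_{\mathcal F}$ for the expected fraction of predictions it changes, and $\mathcal R_{ID}(k)$ for the same quantity under the best ID with $k$ neurons. In Section 4 we prove

$$
\mathcal R_{ID}(k)\le \mathcal R_{\mathcal F}+C\Big(\mathcal R_{\mathcal F}^{2/3}\,(p/k)^{1/3}+p/k\Big),
$$

where $C$ depends only on the number of classes. The bound has no logarithms and does not involve the original width, the margins or the spectrum of the activations. It is also a lower bound on all competitors at once: if every ID of width $k\gg p$ changes many predictions, then so does every method of dimension $p$.

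Our contributions, all in this Gaussian model, are the following.

- **A lower bound on every compression method.** One eigenvalue computed from unlabeled activations limits how much any class of dimension $p$ can improve on a given projection (Lemma 4.2).
- **Optimal sizes.** When $\mathcal R_{\mathcal F}\le\delta$ and $\epsilon\le\delta$, an excess of at most $\epsilon$ is achieved by rank $O(p/\epsilon)$ or by $O(p\delta^2/\epsilon^3)$ neurons (Theorem 4.1). For two classes, large $p$ and small $\delta$, neither order can be improved (Theorem 5.1).
- **A separation from pivoted QR.** In the same range, the selection rule of [1] can need $\Omega(1/\delta)$ times as many neurons as our algorithm, even when all activation vectors have unit norm.

## 2 Related Work

Existing guarantees for structured pruning mostly concern real-valued outputs. Besides [1], they include spectral pruning [2], submodular selection using the next layer's weights [3], and bounds for wide multilayer perceptrons [4]. Amani et al. [5] study compression of random two-layer networks in squared loss, and Ferré et al. [6] prove a lower bound for approximating one ReLU by pruning a random network. For matrices, the number of columns needed to approach the best low-rank Frobenius error is well understood [7, 8]. Felicio [9] relates decision flips in compressed language models to total variation. We know of no earlier bound comparing the model correlation of an ID with that of an arbitrary compressed model.

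Measuring a nonlinear approximating class by its VC dimension or pseudo-dimension follows Maiorov and Ratsaby [10]. The closest result for classification that we know is due to Kamath, Montasser and Srebro [11]. They show that, on a known distribution, a class of VC dimension $p$ is approximated to error $\epsilon$ by halfspaces in dimension $p\,(O(1)/\epsilon)^p$. Their theorem covers arbitrary targets and may use new features. Ours covers Gaussian halfspaces, uses projections of the given features, and needs dimension $O(p/\epsilon)$.

We borrow several ideas. Weighting examples by their inverse residuals comes from robust PCA [12]. Conditioning on a little information to make the remaining variables nearly independent is the principle of correlation rounding [13, 14]. The recurrence that gives our rate is standard in greedy approximation [15]. Neurons are selected by the sampler of Chen and Price [16], and one of our examples spreads each direction over a block of columns, as in [7]. The Brascamp–Lieb inequality [17, 18] and Dudley's entropy bound [19] are used as black boxes.

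## 3 Interpolative decompositions and model correlation

Let $x_1,\dots,x_n$ be inputs with probabilities $\mu_i>0$, and let $z_i\in\mathbb R^m$ be their activations in the last hidden layer. With $c\ge2$ classes and output weights $U\in\mathbb R^{m\times c}$, the prediction on an activation vector $z$ is

$$y(z)=\arg\max_j\,(U^\top z)_j ,$$

with ties going to the smallest index. Throughout, the entries of $U$ are independent standard Gaussians, and $C$ denotes constants that depend only on $c$.

**Definition 3.1 (Interpolative decomposition).** An ID of width $k$ consists of a set $\mathcal I$ of at most $k$ neurons and a matrix $T\in\mathbb R^{|\mathcal I|\times m}$. The pruned network keeps these neurons and has output weights $TU$. Equivalently, it replaces $z$ by $Az=T^\top z_{\mathcal I}$, where $A\in\mathbb R^{m\times m}$ has at most $k$ nonzero columns.

As in [1, Definition 3.1], $T$ is not required to contain an identity block.

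**Definition 3.2 (Disagreement).** For a matrix $A$ that does not depend on $U$, let

$$\mathcal R(A)=\mathbb E_U\sum_i\mu_i\,\mathbf 1\{y(Az_i)\ne y(z_i)\}.$$

Thus $1-\mathcal R(A)$ is the expected model correlation. Let $\mathcal R_{ID}(k)$ be the infimum of $\mathcal R(A)$ over IDs of width $k$.

**Definition 3.3 (Competing methods).** A class $\mathcal F$ of classifiers has *dimension* at most $p$, where $p\ge1$, if for each label $j$ the family $\{f^{-1}(j):f\in\mathcal F\}$ has VC dimension at most $p$. Let

$$\mathcal R_{\mathcal F}=\mathbb E_U\inf_{f\in\mathcal F}\sum_i\mu_i\,\mathbf 1\{f(x_i)\ne y(z_i)\}.$$

*Remarks.* The class may depend on the hidden layers and the data, but not on $U$. The chosen member may depend on everything. For example, models stored in $p$ bits have dimension at most $p$, and ReLU networks of fixed depth with $W$ weights have dimension $O(W\log W)$ [20].

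**The Gaussian output layer.** No comparison of this kind can hold for each fixed $U$, since $\mathcal F$ could consist of that one network. An ID is used unchanged for every $U$, so it is natural to average over a law with no preferred direction.

The Gaussian law also arises from training. Start the last layer at a standard Gaussian $U^0$ and fit the logits of an independent standard Gaussian teacher $U^*$ by gradient descent on squared loss. The limit is $\Pi U^*+(I-\Pi)U^0$, where $\Pi$ projects onto the span of the training activations. This matrix is again standard Gaussian.

Under this law, disagreement depends only on angles. We set $\angle(z,0)=\pi/2$.

**Lemma 3.4.** There are a function $\psi$ on $[0,\pi]$ and a constant $\kappa>0$, depending only on $c$, such that

$$\mathcal R(A)=\sum_i\mu_i\,\psi(\angle(z_i,Az_i))$$

whenever the $z_i$ are nonzero. The function $\psi$ is $C$-Lipschitz, $\psi(0)=0$, and $\psi(\theta)-\psi(\theta')\ge\kappa(\theta-\theta')$ for $0\le\theta'\le\theta\le\pi/2$. For $c=2$, $\psi(\theta)=\theta/\pi$.

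## 4 Pruning for model correlation

Positive scaling does not affect predictions, so we discard zero activation vectors and normalize the rest. For an orthogonal projector $P$, put $r_i=\|z_i-Pz_i\|$, and put $v_i=(z_i-Pz_i)/r_i$ when $r_i>0$. By Lemma 3.4, $\mathcal R(P)$ is comparable to $\sum_i\mu_ir_i$, a sum of unsquared residuals. This suggests working with

$$
\Sigma(P)=\sum_{i:\,r_i>0}\mu_i\,r_i\,v_iv_i^\top,\qquad \lambda(P)=\|\Sigma(P)\|_2 .
$$

The ordinary residual covariance would have $r_i^2$ in place of $r_i$.

> **Algorithm 1: Pruning for model correlation**
>
> *Input:* unit activations $z_i$, weights $\mu_i$, a rank $N\ge1$, and a width $k\ge C_0N$, where $C_0$ is the absolute constant of Fact A.2.
>
> 1. Set $P_0=0$.
> 2. For $t=0,\dots,N-1$, obtain $P_{t+1}$ by adding a leading eigenvector of $\Sigma(P_t)$ to the range of $P_t$. If $\Sigma(P_t)=0$, set $P_{t+1}=P_t$.
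> 3. Apply the Chen–Price sampler (Fact A.2) to the range of $P_N$. Return the resulting ID $A$ of width $k$.

The algorithm uses neither labels nor $U$, and it does not know $\mathcal F$.

### 4.1 A bound against every compression method

All proofs are in Appendix B.

**Theorem 4.1.** Let $U$ be standard Gaussian. For every hidden layer, every weighted data set and every class $\mathcal F$ of dimension at most $p$, Algorithm 1 satisfies

$$\mathcal R(P_N)\le\mathcal R_{\mathcal F}+Cp/N, \tag{1}$$

$$\mathbb E\,\mathcal R(A)\le\big(1+C\sqrt{N/k}\,\big)\big(\mathcal R_{\mathcal F}+Cp/N\big), \tag{2}$$

where the expectation is over the sampler. Consequently, for every $k\ge1$,

$$\mathcal R_{ID}(k)\le \mathcal R_{\mathcal F}+C\Big(\mathcal R_{\mathcal F}^{2/3}(p/k)^{1/3}+p/k\Big). \tag{3}$$

In particular, suppose $\mathcal R_{\mathcal F}\le\delta$ and $0<\epsilon\le\delta\le1$. Suitable choices $N=O(p/\epsilon)$ and $k=O(p\delta^2/\epsilon^3)$ make the right sides of (1) and (2) at most $\mathcal R_{\mathcal F}+\epsilon$.

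The theorem rests on two facts about $\lambda(P)$. When it is small, no competitor is much better than $P$. When it is large, one more direction improves $P$ substantially.

**Lemma 4.2.** For every orthogonal projector $P$ and every class of dimension at most $p$,

$$\mathcal R_{\mathcal F}\ge\mathcal R(P)-C\sqrt{p\,\lambda(P)} .$$

**Lemma 4.3.** Each step of Algorithm 1 satisfies $\mathcal R(P_{t+1})\le\mathcal R(P_t)-\kappa\lambda(P_t)/2$.

*Remarks.* Lemma 4.2 is the main step. Given $PU$, the predictions on different examples are dependent, but the Brascamp–Lieb inequality lets us treat them as independent at a cost controlled by $\lambda(P)$. An example with residual $r_i$ lies close enough to a decision boundary to matter with probability $O(r_i)$. That factor cancels the weight $r_i$ in $\Sigma(P)$, which is why the same eigenvalue appears in both lemmas.

The last ingredient is the cost of replacing a subspace by actual neurons.

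**Lemma 4.4.** The ID returned by Algorithm 1 satisfies $\mathbb E\,\mathcal R(A)\le(1+C\sqrt{N/k}\,)\,\mathcal R(P_N)$.

The guarantee extends from the pruning set to new inputs. A superscript $\mathcal D$ means that the sums over $i$ in Definitions 3.2 and 3.3 are replaced by expectations over $x\sim\mathcal D$.

**Corollary 4.5.** Let $U$ be standard Gaussian, let $\mathcal D$ be any input distribution, and fix a class $\mathcal F$ of dimension at most $p$. Run Algorithm 1 on $n$ independent samples from $\mathcal D$ with equal weights. Then

$$
\mathbb E\,\mathcal R^{\mathcal D}(A)\le\big(1+C\sqrt{N/k}\,\big)\big(\mathcal R^{\mathcal D}_{\mathcal F}+Cp/N\big)+C\sqrt{k\log(em)/n}.
$$

## 5 Networks that attain the bounds

Let $c=2$, and let $\mathcal F_p$ consist of the classifiers on the real line that change label at most $p-1$ times. This class has dimension $p$. On a finite data set each member is computed by a ReLU network with one hidden layer of at most $p$ neurons, so the competitor is an ordinary retrained narrow network.

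**Theorem 5.1.** There are absolute constants $p_0,\delta_0,\eta>0$ with the following property. Let $U$ be standard Gaussian, $p\ge p_0$ and $0<\epsilon\le\delta\le\delta_0$. Each statement below holds for some pair of hidden ReLU layers with scalar input and some finite weighted data set on which $\mathcal R_{\mathcal F_p}\le\delta$.

**(a)** Every matrix $A$ of rank at most $\eta p/\epsilon$ has $\mathcal R(A)\ge\mathcal R_{\mathcal F_p}+\epsilon$.

**(b)** Every ID $A$ of width at most $\eta p\delta^2/\epsilon^3$ has $\mathcal R(A)\ge\mathcal R_{\mathcal F_p}+\epsilon$.

**(c)** All $z_i$ have unit norm. If $\mathcal I$ consists of the first $k\le\eta p/\delta^2$ pivots of column-pivoted QR [21] on the matrix with rows $\sqrt{\mu_i}\,z_i^\top$, then $\mathcal R(A)\ge3\delta$ for every choice of $T$.

Parts (a) and (b) match Theorem 4.1 in all of their parameters. On the data of part (c), Algorithm 1 has expected disagreement at most $2\delta$ with $O(p/\delta)$ neurons. We describe the constructions informally here.

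**The cost of ignoring the output weights.** The first example has about $p/\epsilon$ pairs of nearby inputs, each distinguished by its own neuron. For a given $U$, almost all errors come from $O(p)$ pairs near the decision boundary. A method that sees $U$ keeps just those neurons, while an ID must keep most of them. The competitor here can even be a subnetwork with at most $p$ neurons in the last hidden layer and unchanged weights.

**The cost of selecting neurons.** The second example spreads each distinguishing direction over many neurons. It also adds a fraction $\delta$ of noisy inputs that carry a signal of size $a\approx\epsilon/\delta$. Reading $M\approx p/\epsilon$ directions from $k$ neurons lets through noise of size $\sqrt{M/k}$. The weak signal survives only if $k\gtrsim M/a^2\approx p\delta^2/\epsilon^3$.

**The cost of pivoting.** The third example adds many rare, mutually orthogonal inputs. Their neurons affect few decisions but have the larger sums of squares, so pivoted QR selects them before the neurons that distinguish the pairs.

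## 6 Limitations and future work

Our results are expectations over a Gaussian output layer. They do not certify a particular network whose features and output weights were trained together. They concern the last hidden layer only, which covers the one-hidden-layer setting of the theorem in [1] but leaves out the propagation of errors through depth. The constants depend on the number of classes and have not been optimized, and optimality is proved for two classes. It would be useful to obtain constants independent of $c$, and to test whether Algorithm 1 improves model correlation on trained networks.

# Appendix

## A Notation and cited results

Vector norms are Euclidean, and $P_H$ is the orthogonal projector onto a subspace $H$. For $x\ne0$ we have

$$\angle(x,x+e)\le\pi\|e\|/\|x\|. \tag{4}$$

This is trivial if $\|e\|\ge\|x\|$. Otherwise the angle is acute and its sine is at most $\|e\|/\|x\|$.

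Discarding examples with $z_i=0$ loses no generality. They contribute nothing to $\mathcal R(A)$ and a nonnegative amount to $\mathcal R_{\mathcal F}$. So (1) and (2) for the renormalized remaining data, multiplied by its total mass, imply (1) and (2) for the full data.

**Fact A.1 (Gaussian Brascamp–Lieb inequality; [18, Theorem 1(i)]).** Let $v_i$ be unit vectors and let $\alpha_i>0$ satisfy $\sum_i\alpha_iv_iv_i^\top\preceq I$. For nonnegative measurable functions $\phi_i$ on $\mathbb R^c$,

$$\mathbb E\prod_i\phi_i(U^\top v_i)\le\prod_i\Big(\mathbb E\,\phi_i(U^\top v_i)^{1/\alpha_i}\Big)^{\alpha_i}.$$

In this setting the hypothesis of [18] reads $(\langle v_i,v_j\rangle)_{ij}\preceq\operatorname{diag}(1/\alpha_i)$, which is equivalent to ours.

**Fact A.2 (Chen and Price [16, Theorem 1.1]).** There is an absolute constant $C_0$ with the following property. Let $V\subset\mathbb R^m$ have dimension at most $N$, and let $k\ge C_0N$. An efficient randomized algorithm, given only $V$, returns a matrix $A$ with range in $V$ and at most $k$ nonzero columns such that, for every $z$,

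$$\mathbb E\|Az-P_Vz\|^2\le (C_0N/k)\,\|z-P_Vz\|^2 .$$

Here $Az$ is the weighted least-squares fit from $V$ to the sampled coordinates of $z$.

**Fact A.3 (Dudley's bound for VC classes; [19, Theorems 8.1.3 and 8.3.18]).** Let $\mathcal S$ be a family of subsets of a finite set, of VC dimension at most $p$. Let $\nu$ be a measure on that set, with total mass $|\nu|$. Suppose the centered variables $(X_S)_{S\in\mathcal S}$ satisfy

$$\mathbb E e^{\beta(X_S-X_{S'})}\le e^{\beta^2\nu(S\triangle S')}$$

for all $S,S'\in\mathcal S$ and all real $\beta$. Then $\mathbb E\max_SX_S\le C\sqrt{p|\nu|}$.

**Fact A.4 (Plackett [22]).** Let $X$ be a nondegenerate centered Gaussian vector, and let $a\ne b$. The derivative of $\Pr(\text{all }X_l>0)$ with respect to $\operatorname{Cov}(X_a,X_b)$ equals the density of $(X_a,X_b)$ at the origin times

$$\Pr(X_l>0\text{ for all }l\ne a,b\mid X_a=X_b=0).$$

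## B Proofs

### B.1 The upper bounds

**Proof of Theorem 4.1.** Put $\Delta_t=\mathcal R(P_t)-\mathcal R_{\mathcal F}$. This sequence is nonincreasing by Lemma 4.3. If $\Delta_N\le0$, then (1) holds. Otherwise $\Delta_t>0$ for all $t\le N$, and Lemmas 4.2 and 4.3 give $\Delta_t-\Delta_{t+1}\ge\Delta_t^2/(Cp)$ for $t<N$. Hence

$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}=\frac{\Delta_t-\Delta_{t+1}}{\Delta_t\Delta_{t+1}}\ge\frac1{Cp}.$$

Summing proves (1). Lemma 4.4 then gives (2).

For (3), we may assume $k\ge C_0$, since otherwise the right side exceeds one for large enough $C$. Write $\delta=\mathcal R_{\mathcal F}$ and $N_*=(p/\delta)^{2/3}k^{1/3}\ge1$, with $N_*=\infty$ if $\delta=0$. For $N=\lfloor\min(N_*,k/C_0)\rfloor$,

$$\delta\sqrt{N/k}\le\delta^{2/3}(p/k)^{1/3},\qquad p/N\le2\delta^{2/3}(p/k)^{1/3}+2C_0p/k .$$

Substitute these bounds in (2) and use $\mathcal R_{ID}(k)\le\mathbb E\,\mathcal R(A)$. ∎

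**Proof of Lemma 3.4.** Let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^c$ with cross-covariance $\rho I$, where $\rho=\cos\theta$. Define

$$\psi(\theta)=\Pr(\arg\max G\ne\arg\max G').$$

The formula for $\mathcal R(A)$ follows. It includes the case $Az_i=0$, where the disagreement probability is $1-1/c=\psi(\pi/2)$.

Two given coordinates are ordered differently in $G$ and $G'$ with probability $\theta/\pi$. Thus $\psi(\theta)\le\binom c2\theta/\pi$, with equality for $c=2$. The triangle inequality for disagreement, applied to three coplanar vectors, gives $|\psi(\theta)-\psi(\theta')|\le\psi(|\theta-\theta'|)$. So $\psi$ is $C$-Lipschitz.

Now let $0<\theta<\pi/2$, and put $X_l=G_1-G_l$ and $X'_l=G'_1-G'_l$ for $l\ge2$. Then

$$1-\psi(\theta)=c\Pr(\text{all }X_l>0,\ \text{all }X'_l>0).$$

Only the covariances $\operatorname{Cov}(X_l,X'_{l'})=\rho(1+\mathbf 1\{l=l'\})$ depend on $\rho$. By Fact A.4, each contributes a nonnegative term to the derivative in $\rho$. We keep the term $l=l'=2$.

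The density of $(X_2,X_2')$ at the origin is $1/(4\pi\sin\theta)$. This pair is independent of $G_1+G_2$, $G_1'+G_2'$ and the remaining coordinates, taken jointly. The conditional probability in Fact A.4 is therefore $\Pr(G\in E,\ G'\in E)$, where

$$E=\{g:(g_1+g_2)/2>g_l\text{ for all }l\ge3\}.$$

Since $\rho\ge0$, the vectors $G$ and $G'$ are i.i.d. conditionally on a common Gaussian component. So this probability is at least $\Pr(G\in E)^2$. Moreover $\Pr(G\in E)\ge\binom c2^{-1}$, because $G\in E$ whenever its first two coordinates are the two largest. Hence

$$\psi'(\theta)\ge c\sin\theta\cdot\frac{2}{4\pi\sin\theta}\binom c2^{-2}=\frac c{2\pi}\binom c2^{-2}=:\kappa .\qquad∎$$

**Proof of Lemma 4.2.** Write $\lambda=\lambda(P)$ and $J=\{i:r_i>0\}$. If $\lambda=0$ then $\mathcal R(P)=0$, so assume $\lambda>0$.

*Step 1: conditioning.* For $i\in J$ we have $U^\top z_i=t_i+r_iG_i$, where $t_i=U^\top Pz_i$ and $G_i=U^\top v_i$. The family $(G_i)$ is independent of $PU$. Write $\mathbb E'$ and $\Pr'$ for expectation and probability given $PU$, and put

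$$\hat y_i=y(Pz_i),\qquad q_{ij}={\Pr}'(y(z_i)=j),\qquad \xi_{ij}=\mathbf 1\{y(z_i)=j\}-q_{ij}.$$

For $i\notin J$ we have $q_{i\hat y_i}=1$ and $\xi_{ij}=0$. For $i\in J$, the label $\hat y_i$ also maximizes $q_{ij}$. Indeed, exchanging coordinates $j$ and $\hat y_i$ of $G_i$ maps the event $\{y(z_i)=j\}$ into $\{y(z_i)=\hat y_i\}$, up to a null set.

Let $\mathcal S_j$ be the family of sets $\{i\in J:f(x_i)=j\}$ with $f\in\mathcal F$. Then

$$
\max_{f\in\mathcal F}\sum_i\mu_i\mathbf 1\{f(x_i)=y(z_i)\}\le\sum_i\mu_iq_{i\hat y_i}+\sum_{j=1}^c\max_{S\in\mathcal S_j}\sum_{i\in S}\mu_i\xi_{ij}. \tag{5}
$$

The left side has expectation $1-\mathcal R_{\mathcal F}$, and the first term on the right has expectation $1-\mathcal R(P)$. It remains to bound each expected maximum on the right by $C\sqrt{p\lambda}$.

*Step 2: one example.* For $i\in J$, let $\gamma_i$ be the gap between the two largest entries of $t_i$. Put $\sigma_i^2=\min(1,r_i^2/\gamma_i^2)$, with $\sigma_i=1$ if $\gamma_i=0$. A union bound gives

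$${\Pr}'(y(z_i)\ne\hat y_i)\le b_i:=\min\big(1,\ c\,e^{-\gamma_i^2/(4r_i^2)}\big).$$

Up to sign, $\xi_{ij}$ is the centered indicator of an event of probability at most $b_i$. Such an indicator has squared sub-Gaussian norm at most $1/\log(1+1/b_i)$. Also

$$\log(1+1/b_i)\ge\max\big(\log2,\ \gamma_i^2/(4r_i^2)-\log c\big)\ge1/(C\sigma_i^2).$$

Centering increases the norm by at most an absolute factor [19, Lemma 2.6.8]. Therefore

$$\mathbb E'e^{\beta\xi_{ij}}\le e^{C\beta^2\sigma_i^2}\quad\text{for all real }\beta. \tag{6}$$

*Step 3: all examples together.* For $i\in J$ put $\alpha_i=\mu_ir_i/\lambda$, so that $\sum_i\alpha_iv_iv_i^\top\preceq I$. Given $PU$, the variable $\xi_{ij}$ is a function of $G_i$. By Fact A.1 and (6), for any real numbers $\beta_i$,

$$
\mathbb E'\exp\Big(\sum_{i\in J}\beta_i\xi_{ij}\Big)\le\prod_{i\in J}\big(\mathbb E'e^{\beta_i\xi_{ij}/\alpha_i}\big)^{\alpha_i}\le\exp\Big(C\sum_{i\in J}\frac{\beta_i^2\sigma_i^2}{\alpha_i}\Big).
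$$

Thus $X_S=\sum_{i\in S}\mu_i\xi_{ij}$ satisfies the hypothesis of Fact A.3 with

$$\nu(\{i\})=C\mu_i^2\sigma_i^2/\alpha_i=C\lambda\mu_i\sigma_i^2/r_i.$$

It follows that

$$\mathbb E'\max_{S\in\mathcal S_j}X_S\le C\Big(p\lambda\sum_{i\in J}\mu_i\sigma_i^2/r_i\Big)^{1/2}. \tag{7}$$

*Step 4: averaging over $PU$.* We claim that $\mathbb E\sigma_i^2\le Cr_i$. This is clear if $r_i>1/2$. Otherwise the difference of any two entries of $t_i$ is Gaussian with variance $2(1-r_i^2)\ge1$, so its density is at most one. The gap $\gamma_i$ is the absolute value of one of these differences, and hence

$$\mathbb E\sigma_i^2\le\binom c2\int_{\mathbb R}\min(1,r_i^2/x^2)\,dx=4\binom c2r_i .$$

By Jensen's inequality, the right side of (7) has expectation at most $C\sqrt{p\lambda}$. Substituting in (5) completes the proof. ∎

**Proof of Lemma 4.3.** Suppose $\lambda(P_t)>0$, and let $v$ be the chosen unit eigenvector. It is orthogonal to the range of $P_t$, so the new residuals satisfy

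$$r_i'=r_i\sqrt{1-\langle v_i,v\rangle^2}\le r_i-\tfrac12r_i\langle v_i,v\rangle^2 .$$

We have $\angle(z_i,P_tz_i)=\arcsin r_i$, and $\arcsin$ has slope at least one. By Lemma 3.4, the disagreement drops by at least $\frac\kappa2\sum_i\mu_ir_i\langle v_i,v\rangle^2=\frac\kappa2\lambda(P_t)$. ∎

**Proof of Lemma 4.4.** Write $P=P_N$ and fix a unit vector $z$. Put

$$\rho=\|Pz\|,\qquad\theta=\angle(z,Pz)=\arccos\rho,\qquad\theta'=\angle(z,Az).$$

We claim that $|\theta'-\theta|\le\pi\|Az-Pz\|$. Recall that $Az$ lies in the range of $P$. If $\rho=0$, both angles equal $\pi/2$. Otherwise $\cos\theta'=\rho\cos\phi$, where $\phi=\angle(Pz,Az)$. The map $\phi\mapsto\arccos(\rho\cos\phi)$ takes the value $\theta$ at zero and has derivative

$$\frac{\rho\sin\phi}{\sqrt{1-\rho^2\cos^2\phi}}\in[0,\rho]$$

on $(0,\pi)$. So $|\theta'-\theta|\le\rho\phi$, and the claim follows from (4).

By Fact A.2, $\mathbb E\|Az_i-Pz_i\|\le\sqrt{C_0N/k}\;r_i$. Since $\psi$ is Lipschitz,

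$$\mathbb E\,\mathcal R(A)\le\mathcal R(P)+C\sqrt{N/k}\sum_i\mu_ir_i .$$

Finally, Lemma 3.4 gives $\kappa\sum_i\mu_ir_i\le\mathcal R(P)$. ∎

**Proof of Corollary 4.5.** Apply (2) to the sample. The expectation of an infimum is at most the infimum of the expectations, so the empirical $\mathcal R_{\mathcal F}$ has mean at most $\mathcal R_{\mathcal F}^{\mathcal D}$.

Now fix $U$. A pruned classifier is determined by a set of at most $k$ neurons and by $\binom c2$ homogeneous halfspaces in their activations. By Sauer's lemma, the sets on which such classifiers disagree with the original network form at most $m^k(et/k)^{kc^2}$ patterns on $t\ge k$ points. These sets therefore have VC dimension at most $Ck\log(em)$.

By the VC uniform law of large numbers [19, Theorem 8.3.23], the largest difference between their empirical and true probabilities has mean at most $C\sqrt{k\log(em)/n}$. Averaging over $U$ gives the result. ∎

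### B.2 The examples

**Proof of Theorem 5.1.** With two classes, the prediction is the sign of $u^\top z$ for a standard Gaussian vector $u$, and $\psi(\theta)=\theta/\pi$.

It suffices to specify an ordered list of nonnegative vectors $z_1,\dots,z_n$ and their weights. To realize such a list, take inputs $x_i=i$ and first-layer neurons $\operatorname{ReLU}(x-l+1)$ for $l\le n$. Their activation matrix is triangular and invertible. A linear map therefore sends the first-layer activations to the $z_i$, and the second ReLU leaves them unchanged.

**The pairs.** Let $K=2500$ and $B=\lfloor p/(4K+4)\rfloor$, and choose $p_0$ so that $B\ge64$. Choose $r\in[1000\epsilon,2000\epsilon]$ with $1/r$ an integer, and put $M=B/r$. Taking $\delta_0$ small ensures that such an $r$ exists, that $r\le1/4$, and that $M$ exceeds any required absolute constant.

There are $2B$ *base neurons*, with coordinate vectors $e_\ell,e'_\ell$ for $\ell\le B$. For each of the $M$ indices $j=(\ell,t)$ with $t\in\{r,2r,\dots,1\}$, put

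$$b_j=(e_\ell+te'_\ell)/\sqrt{1+t^2}.$$

Each index $j$ also has its own group of $L$ *detail neurons*. Let $h_j$ be the unit vector equal to $L^{-1/2}$ on this group and zero elsewhere. The *pair distribution* chooses $j$ uniformly and then returns $b_j$ or $b_j+rh_j$ with equal probability. We order all examples lexicographically by their index $j$.

**The competitor.** Write $u_\ell=u^\top e_\ell$ and $u'_\ell=u^\top e'_\ell$. Call $j=(\ell,t)$ *critical* if $|u_\ell+tu'_\ell|\le Kr|u'_\ell|$. Let $f_u$ give every example with index $j$ the label of $b_j$, except that $b_j+rh_j$ receives its true label when $j$ is critical.

For each $\ell$, the label of $b_j$ changes at most once as $t$ grows, and almost surely at most $2K+1$ indices are critical. So $f_u$ changes label at most

$$2B-1+2B(2K+1)\le p-1$$

times, and $f_u\in\mathcal F_p$. When $L=1$, it agrees on the pairs with the subnetwork that keeps the base neurons and the critical detail neurons.

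On the pairs, $f_u$ can err only at $b_j+rh_j$, and only if

$$Kr|u'_\ell|<|u_\ell+tu'_\ell|\le\sqrt2\,r|G|,\qquad G=u^\top h_j .$$

Given $G$ and $u'_\ell$, the second inequality has probability at most $2r|G|/\sqrt\pi$. The two inequalities together force $|u'_\ell|<\sqrt2|G|/K$, which given $G$ has probability at most $2|G|/(K\sqrt\pi)$. So the error probability is at most $4r/(\pi K)$. As these examples carry half of the mass,

$$f_u\text{ has expected disagreement at most }r/K\text{ on the pair distribution.} \tag{8}$$

**Resolved pairs.** Say that $A$ *resolves* $j$ if $\angle(z,Az)\le r/10$ for both $z=b_j$ and $z=b_j+rh_j$. Call $A$ *coarse* if at least $M/4$ indices are unresolved. Write $\mathcal R^{\rm pair}$ for disagreement on the pair distribution. A coarse matrix satisfies

$$\mathcal R^{\rm pair}(A)\ge\frac14\cdot\frac12\cdot\frac r{10\pi}\ge\frac r{252}. \tag{9}$$

Suppose $A$ maps all pair examples into a subspace $H$ with $\dim H\le M/2$. We claim that $A$ is coarse. If $j$ is resolved, then $b_j$ and $b_j+rh_j$ lie within $r/10$ and $\sqrt2r/10$ of $H$, respectively. So $\operatorname{dist}(h_j,H)\le1/4$ and $\|P_Hh_j\|^2\ge15/16$. The $h_j$ are orthonormal, so $\sum_j\|P_Hh_j\|^2\le M/2$. At most $8M/15$ indices are therefore resolved, which proves the claim.

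**Part (a).** Use the pair distribution with $L=1$. By (8), $\mathcal R_{\mathcal F_p}\le r/K\le\delta$. Every $A$ of rank at most $M/2$ is coarse, so

$$\mathcal R(A)-\mathcal R_{\mathcal F_p}\ge r/252-r/K\ge r/1000\ge\epsilon .$$

Finally, $M/2$ is at least an absolute constant times $p/\epsilon$.

**Part (b).** If $\epsilon>\delta/4000$, the statement follows from (a) after decreasing $\eta$. Otherwise put

$$a=r/\delta\le\tfrac12,\qquad k=\lfloor M/(1200a)^2\rfloor .$$

Since $M$ is large, $k\ge M/(2(1200a)^2)$, which is at least an absolute constant times $p\delta^2/\epsilon^3$. It therefore suffices to treat IDs of width $k$. Since $1/a\le M$, we also have $k\le M^3$. For large $M$ these two bounds on $k$ give

$$(1+\log2k)/\sqrt k\le a/K. \tag{10}$$

*Step 1: the noise.* Let $w$ vanish on the base neurons and have entries $w_i=s_iY_i$ on the $ML$ detail neurons. Here all the variables are independent, $s_i$ is uniform on $\{1,2\}$, and $Y_i$ is uniform on $\{2k/l:l=1,\dots,2k\}$. Then

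$$\mathbb Ew_i\le\tfrac32(1+\log2k),\qquad\tau^2:=\mathbb Ew_i^2\in[5k,9k].$$

Put $\zeta=w/\|w\|$, and let $\Omega$ be the event $\frac12\le\|w\|^2/(ML\tau^2)\le2$. By the law of large numbers, $\Pr(\Omega)\to1$ as $L\to\infty$.

For every subspace $H$ of dimension at most $k$, we have $\mathbb E\|P_Hw\|\le\|\mathbb Ew\|+\tau\sqrt k$. Thus

$$\mathbb E\|P_H\zeta\|\le\Pr(\Omega^c)+\sqrt2\,\mathbb Ew_i/\tau+\sqrt{2k/(ML)} .$$

By (10), the middle term is at most $0.95\,a/K$. We fix $L$ so large that

$$\Pr(\Omega^c)\le0.02\qquad\text{and}\qquad\mathbb E\|P_H\zeta\|\le a/K\ \text{ whenever }\dim H\le k. \tag{11}$$

A *noisy example* with index $j$ is the nonnegative unit vector

$$z=ab_j+\sqrt{1-a^2}\,\zeta,$$

where $j$ is uniform and independent of $w$. The data set gives mass $\delta$ to the noisy examples and mass $1-\delta$ to the pair distribution. It is finite.

On a noisy example, $f_u$ uses the label of $b_j$ and so errs with probability $\frac12-\frac1\pi\arcsin a$. Together with (8), this gives $\mathcal R_{\mathcal F_p}\le\delta/2+r/K\le\delta$.

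*Step 2: the excess disagreement.* Let $A$ have at most $k$ nonzero columns, and let $H$ be its range. For a noisy example put $\hat z=Az/\|Az\|$, with $\hat z=0$ if $Az=0$. The error probability of $A$ on it is $\frac12-\frac1\pi\arcsin\langle z,\hat z\rangle$, and

$$\langle z,\hat z\rangle\le a|\langle b_j,\hat z\rangle|+\|P_H\zeta\| .$$

Since $\arcsin$ is convex on $[0,1]$, we have $\arcsin(\min(1,x+x'))\le\arcsin x+\pi x'$ for $0\le x\le1/2$ and $x'\ge0$. We also have $\arcsin(ax)\le x\arcsin a$ for $0\le x\le1$. Hence

$$\arcsin\langle z,\hat z\rangle\le|\langle b_j,\hat z\rangle|\arcsin a+\pi\|P_H\zeta\| .$$

Let $\Gamma=\mathbb E(1-|\langle b_j,\hat z\rangle|)\ge0$, where the expectation is over $j$ and $w$. By (11), the disagreement of $A$ on the noisy examples minus that of $f_u$ is at least $a\Gamma/\pi-a/K$. Using (8) and $\delta a=r$, we obtain

$$\mathcal R(A)-\mathcal R_{\mathcal F_p}\ge\tfrac12\mathcal R^{\rm pair}(A)+r\Gamma/\pi-2r/K. \tag{12}$$

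If $A$ is coarse, (9) shows that the right side is at least $r/1000\ge\epsilon$. The same holds if $\Gamma\ge1/48$. It remains to prove that $\Gamma\ge1/48$ whenever $A$ is not coarse.

*Step 3: resolving the pairs amplifies the noise.* For a resolved index $j$, the vectors $Ab_j$ and $Ab_j+rAh_j$ are nonzero, and the angle between them is at least $\arctan r-r/5\ge r/2$. By (4),

$$\|Ah_j\|\ge\|Ab_j\|/(2\pi).$$

Let $\beta>0$ be a median of $\|Ab_j\|$ over the resolved indices. At least $3M/8$ resolved indices have $\|Ab_j\|\ge\beta$, and at least $3M/8$ have $\|Ab_j\|\le\beta$. Let $\Lambda$ be the sum of the norms of the detail columns $A_{:,i}$. The first set of indices gives

$$\Lambda\ge\sqrt L\sum_j\|Ah_j\|\ge\sqrt L\,M\beta/17 .$$

For each nonzero detail column,

$$\Pr(Y_i\|A_{:,i}\|\ge\Lambda)=\frac{\lfloor2k\|A_{:,i}\|/\Lambda\rfloor}{2k}\ge\frac{\|A_{:,i}\|}{\Lambda}-\frac1{2k}.$$

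There are at most $k$ such columns, so these probabilities sum to at least $1/2$. The events are independent, and hence one of them occurs with probability at least $1-e^{-1/2}>0.39$.

Condition on values of the $Y$'s for which the event occurs at some $i$, and on all $s_{i'}$ with $i'\ne i$. The two possible values of $Aw$ are at distance at least $\Lambda$, so one of them has norm at least $\Lambda/2$. Thus $\Omega$ and $\|Aw\|\ge\Lambda/2$ hold together with probability at least $0.39/2-0.02>1/6$. On that event,

$$\|A\zeta\|\ge\frac{\Lambda}{2\sqrt{18MLk}}\ge\frac\beta{145}\sqrt{\frac Mk}\ge8a\beta. \tag{13}$$

*Step 4: the noise hides the signal.* Fix $w$ satisfying (13), and put $\hat\zeta=A\zeta/\|A\zeta\|$. Consider an index $j$ with $\|Ab_j\|\le\beta$. Then $Az=x+e$, where $x=\sqrt{1-a^2}A\zeta$ and $\|e\|\le a\beta\le\|x\|/6$. It follows that

$$\|\hat z-\hat\zeta\|\le2\|e\|/\|x\|\le1/3,$$

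and so $1-|\langle b_j,\hat z\rangle|\ge\frac23-|\langle b_j,\hat\zeta\rangle|$.

The vector $\hat\zeta$ does not depend on $j$, and the $b_j$ are divided equally among $B$ orthogonal planes. Therefore $\frac1M\sum_j\langle b_j,\hat\zeta\rangle^2\le1/B\le1/64$. By Cauchy–Schwarz,

$$\frac1M\sum_j\big(1-|\langle b_j,\hat z\rangle|\big)\ge\frac38\cdot\frac23-\frac18=\frac18 .$$

Since (13) has probability at least $1/6$, we get $\Gamma\ge1/48$. By (12), this proves (b).

**Part (c).** Take the pair construction with $\epsilon=\delta$ and $L=1$, and normalize its examples, which changes no predictions. Add

$$D=\lfloor M\delta/(5r^2)\rfloor$$

new neurons. For small $\delta_0$, the number $D$ is at least an absolute constant times $p/\delta^2$. The coordinate vector of each new neuron is a new example of mass $\delta/(5D)$, and the pairs share the remaining mass $1-\delta/5$.

Place the new examples last, and let $f_u$ continue its final label on them. By (8), $\mathcal R_{\mathcal F_p}\le r/K+\delta/5\le\delta$.

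In the matrix with rows $\sqrt{\mu_i}z_i^\top$, each new column is orthogonal to all other columns and has squared norm $\delta/(5D)\ge r^2/M$. Each detail column has squared norm at most $r^2/(2M)$. Pivoted QR always selects a column with the largest residual norm. Residual norms never increase, and the residual of a new column is unchanged until that column is selected. So no detail column is among the first $D$ pivots.

For $k\le D$ and any $T$, the matrix $A$ therefore maps every pair example into the span of its base columns. This span has dimension at most $2B\le M/2$, so $A$ is coarse. By (9),

$$\mathcal R(A)\ge(1-\delta/5)\,r/252\ge3\delta .\qquad∎$$
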